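# The Sample Size for Consistent Online Variable Selection under a Storage Limit in Gaussian-Design Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online updating methods select variables from a summary of past batches. We determine, with the exact leading constant, how many observations any such method needs for selection consistency in a high-dimensional benchmark model. The $p$ covariates are independent standard normal, and $s=\lfloor p^\theta\rfloor$ coefficients are nonzero, with a common known magnitude. The cumulant function has bounded second and third derivatives, as in linear and logistic regression. Batches have size $o(s\log p)$, and the summary has $p^{\mu+o(1)}$ bits, where $1\le\mu<1+\theta$. Below an explicit threshold, every method selects a uniformly random true model with probability tending to zero. Above it, an explicit algorithm succeeds with probability tending to one. The threshold always exceeds the sample size that suffices with the total data, and the gap can persist as $\mu$ approaches $1+\theta$, the exponent of the raw data.

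*Keywords:* Streaming data; Selection consistency; Storage lower bound; Fisher information.

## 1 Introduction

When data arrive in batches that cannot all be kept, inference has to proceed from the current batch and a summary of the earlier ones. A basic question is whether the summary can be much smaller than the data at no statistical cost.

Luo and Song (2020) developed renewable estimation for generalized linear models (GLMs). Ma, Lin and Gai (2021) added penalties, and stated selection consistency and an oracle property with no restriction on the number of batches. To save space, their algorithm keeps only the diagonal of the Hessian and its block on the selected variables. Their asymptotic theory treats the dimension as fixed, while their simulations report parity with total-data methods even when the dimension far exceeds the batch size. Steinhardt, Wager and Liang (2014) and Fan et al. (2018) also study sparse online methods with small storage. Recently, Gao et al. (2026) and Yang and Sun (2026) obtained high-dimensional rates, up to constants, by storing a $p\times p$ matrix.

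Lower bounds for sparse regression were given by Steinhardt and Duchi (2015) for storage below the dimension. For larger storage, Sharan, Sidford and Valiant (2019) and OpenAI (2026a, 2026b) treat dense regression with little or no noise. Garg et al. (2026) and the preprint arXiv:2612.42591 give storage bounds for sparse testing problems. With the total data, two obstacles to selection are known. The first is to collect enough information to locate most of the support (Scarlett and Cevher, 2017; Gamarnik and Zadik, 2017; Reeves, Xu and Zadik, 2019). The second is to separate the weakest active statistic from the strongest inactive one (Genovese et al., 2012; Butucea et al., 2018). To our knowledge, no earlier work determines the sharp threshold for exact selection from noisy responses under a storage limit.

In this paper, we find that threshold for Gaussian designs, equal signal magnitudes and small batches. The lower bound covers all updating rules, whatever their penalty, tuning or running time. For instance, consider the linear model with coefficients $\pm h$, noise variance $\sigma^2$, a fixed ratio $sh^2/\sigma^2$, and $s=\lfloor p^\theta\rfloor$ with $1/2\le\theta<1$. If the storage is of order $p+s^2$ up to logarithms, as for a diagonal and an active block, the threshold is

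$$2s\log\frac ps+\frac{2\sigma^2}{h^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2 .$$

With the total data, it is enough to exceed, by any fixed factor,

$$\max\Big\{\frac{2s\log(p/s)}{\log(1+sh^2/\sigma^2)},\ \frac{2\sigma^2}{h^2}\big(\sqrt{\log p}+\sqrt{\log s}\big)^2\Big\}.$$

Thus the first cost increases, and the maximum becomes a sum. The parity observed by Ma, Lin and Gai cannot be extended to this regime by any improvement of their algorithm that keeps its storage.

Section 2 gives the setup and the main results. Section 3 presents the matching algorithm, Section 4 treats two examples, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodologies and Main Results

### 2.1 Setup

The observations $(x_i,y_i)$, $i=1,\dots,N$, are independent and identically distributed. Given $x_i$, the response has density

$$f(y\mid z)=\exp\{yz-b(z)\},\qquad z=x_i^T\beta,$$

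with respect to a measure $\nu$. A known intercept, slope and dispersion are absorbed into $b$, $\nu$ and the scale of $y$. The goal is to find $S=\{j:\beta_j\ne0\}$. Limits are taken as $p\to\infty$.

The data arrive in batches $D_1,\dots,D_B$ of deterministic sizes. An *online updating method with $m$ bits* keeps a state in $\{0,1\}^m$. Each new state is an arbitrary measurable function of the previous state, the current batch, the batch index and an independent random seed. The selected set $\hat S$ is a function of the last state and the seed.

### 2.2 The Threshold

Let $z\sim N(0,1)$ and $y\sim f(\cdot\mid z)$. Write $\bar f$ for the marginal density of $y$, and put $g(y)=E(z\mid y)$. Define

$$I=E\log\frac{f(y\mid z)}{\bar f(y)},\qquad J=E\,g(y)^2,\qquad F=E\,b''(z).$$

The score $\xi=y-b'(z)$ has variance $F$, and Gaussian integration by parts gives $E(\xi\mid y)=g(y)$. Hence

$$\xi=g(y)+\zeta,\qquad E(\zeta\mid y)=0,\qquad E\zeta^2=F-J. \tag{2.1}$$

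The first part of the score can be evaluated without knowing $\beta$. The second cannot.

For $0<\theta<1$ and $1\le\mu<1+\theta$, set

$$\kappa=\max(\theta,\mu-\theta),\qquad \tau_0=\frac{2(1-\kappa)}J,\qquad \tau=\tau_0+\frac{\kappa-\theta}I,\qquad u(t)=\sqrt{Jt/2},$$

and

$$\Phi(t,w)=t+\frac2F\Big[\sqrt{1-w^2}+\sqrt{\theta-\{u(t)-w\}^2}\Big]^2 .$$

In units of $n_*=s\log p$ observations, the threshold is

$$a^*=\max\Big\{\tau,\ \max_{(t,w)\in\mathcal R}\Phi(t,w)\Big\}, \tag{2.2}$$

where $\mathcal R=\{0\le t\le\tau,\ 0\le w\le\sqrt{1-\kappa},\ |u(t)-w|\le\sqrt\theta\}$.

The formula can be read as follows. Until time $\tau$, no method locates a positive fraction of $S$. During that period the second part of (2.1) can be preserved for at most about $p^\kappa$ variables. A variable whose statistic has level $w<\sqrt{1-\kappa}$ at time $t$ resembles $p^{1-w^2}$ inactive ones, which are too many to store. It has therefore collected information at rate $J$ instead of $F$, and $\Phi(t,w)$ is the time by which all such variables can be classified.

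### 2.3 Theoretical Properties

We impose the following conditions.

**Condition 1.** The function $b$ is fixed and known, with $0<b''\le K$ and $|b'''|\le K$ on $\mathbb R$.

**Condition 2.** The covariates are $N(0,I_p)$, and $s=\lfloor p^\theta\rfloor$ is known. The vector $\beta$ lies in the set $\mathcal B$ of vectors with exactly $s$ nonzero entries, each equal to $\pm h$, where $h=s^{-1/2}$.

**Condition 3.** The largest batch has size $o(n_*)$, and $m\le p^{\mu+o(1)}$.

**Remark 1.** Condition 1 covers linear and logistic regression. It implies $0<J<F$, since $E\{yg(y)\}=E(yz)=F>0$ and $\xi$ is not a function of $y$. It also implies $J<2I$. Indeed, a law with mean $g$ has relative entropy at least $g^2/2$ from $N(0,1)$, with equality only for $N(g,1)$, whereas $E\operatorname{Var}(z\mid y)=1-J<1$. When $N\asymp n_*$ and the batches are equal, the first part of Condition 3 just says that $B\to\infty$.

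**Theorem 1 (Lower Bound).** *Assume Conditions 1–3, and let $\beta$ be uniform on $\mathcal B$. If $N\le an_*$ for a fixed $a<a^*$, then every online updating method satisfies $P(\hat S=S)\to0$.*

The bound is attained.

**Theorem 2 (Selection Consistency).** *Assume Conditions 1 and 2, and let $N=\lfloor an_*\rfloor$ for a fixed $a>a^*$. For any batch sizes, the algorithm of Section 3 with a sufficiently small constant $\delta$ uses $O(p^\mu\log^2p)$ bits and satisfies*

$$\min_{\beta\in\mathcal B}P_\beta(\hat S=S)\to1 .$$

*If $\mu\le2\theta$, it uses only $O(p\log p)$ bits.*

We next compare $a^*$ with $a_{\rm tot}=\max\{(1-\theta)/I,\ 2(1+\sqrt\theta)^2/F\}$.

**Theorem 3 (Comparison with the Total Data).** *Under Conditions 1 and 2, the following hold.*

*(a) With the total data, consistent selection is possible whenever $a>a_{\rm tot}$. Moreover, $a^*>a_{\rm tot}$ for every $\mu\in[1,1+\theta)$.*

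*(b) If $J\tau\le2(1-\kappa)(1+\sqrt\theta)^2$, and in particular if $\mu\le2\theta$, then*

$$a^*=(1-J/F)\,\tau+2(1+\sqrt\theta)^2/F .$$

*(c) If $J(1-\theta)\le2\theta I$, then for every $\mu\in[1,1+\theta)$,*

$$a^*\ge\frac{1-\theta}I+\frac2F\Big\{1+\sqrt{\theta-\frac{J(1-\theta)}{2I}}\Big\}^2 .$$

The total-data bound in (a) combines the two known obstacles from Section 1 and serves only as a benchmark. The bound in (c) does not depend on $\mu$. Compressing the raw data by any fixed power of $p$, however small, can therefore cost a fixed factor in sample size.

## 3 Online Updating Algorithm

### 3.1 Screening and Score Statistics

The algorithm combines marginal screening (Fan and Lv, 2008) with thresholding of scores at a pilot estimate (Ndaoud and Tsybakov, 2020). It allocates storage to promising variables, much as Haupt, Castro and Nowak (2011) allocate measurements.

Time $t$ refers to the first $\lfloor tn_*\rfloor$ observations. Given a pilot $\hat\beta^{(j)}$ that does not use the $j$th covariate, define

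$$V_j(t)=\frac{\sum_{i\le tn_*}g(y_i)x_{ij}}{\sqrt{2Jtn_*\log p}},\qquad
Y_j(t)=\frac{\sum_{tn_*<i\le N}\{y_i-b'(x_i^T\hat\beta^{(j)})\}x_{ij}}{\sqrt{2F(a-t)n_*\log p}} .$$

Put $L=0$ if $\kappa=\theta$, and $L=\lceil(\tau-\tau_0)/\delta\rceil+1$ otherwise. Let $r_l=\tau_0+(l+1)\delta$ for $-1\le l\le L$, and let $w_\delta=(1-\kappa+J\delta/4)^{1/2}$. We take $\delta$ small enough that $r_L<a$.

### 3.2 Summary of Algorithm

1. Update the sums $\sum_i g(y_i)x_{ij}$, and record every $V_j(r_l)$.
2. Enrol variable $j$ at time $r_{l(j)}$. Here $l(j)=0$ for $j\le2s$. For other $j$, it is the first $l\in\{0,\dots,L-1\}$ with $|V_j(r_l)|\ge w_\delta$, or $L$ if there is none.
3. From time $r_0$ to time $r_L$, store the responses and the covariates enrolled so far. Abort if more than $4p^\kappa$ variables are enrolled before $r_L$.
4. At time $r_L$, compute the pilots.
   - If $\kappa=\theta$, put $\hat\beta_k=h\operatorname{sign}\{V_k(r_0)\}\,1\{|V_k(r_0)|\ge w_\delta\}$. Obtain $\hat\beta^{(j)}$ by setting the $j$th entry to zero.
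   - If $\kappa>\theta$, let $\hat\beta^{(j)}$ maximize the likelihood of the stored observations over the vectors in $\mathcal B$ supported in $\{k\ne j:l(k)=0\}$.
5. Compute $Y_j(r_{l(j)})$ from the stored values and the rest of the stream.
6. Output $\hat S=\{j:V_j(r_{l(j)-1})^2+Y_j(r_{l(j)})^2>1+\delta\}$.

Stored numbers are clipped to $[-p^3,p^3]$ and rounded to multiples of $p^{-10}$. When $\kappa=\theta$, no raw data are stored and the work per observation is $O(p)$. When $\kappa>\theta$, Step 4 is an exhaustive search.

## 4 Examples

### 4.1 Example 1 (Gaussian linear model)

Let the response be $z+\sigma\varepsilon$ with $\varepsilon\sim N(0,1)$. Then $I=\frac12\log(1+\sigma^{-2})$, $J=1/(1+\sigma^2)$ and $F=\sigma^{-2}$. For $\mu\le2\theta$, Theorem 3(b) gives

$$a^*=2(1-\theta)+2\sigma^2(1+\sqrt\theta)^2,$$

which is the formula in the Introduction. For $\theta=0.81$ and $\sigma=0.1$, Theorem 3 gives the following values.

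| Storage | Sample size, in units of $s\log p$ | Ratio to total data |
|---|---|---|
| Total data | 0.0823 | 1 |
| $p^\mu$ bits, any $\mu\in[1,1.81)$ | at least 0.1528 | at least 1.85 |
| $p^\mu$ bits, $\mu\in[1,1.62]$ | 0.4522 | 5.49 |

### 4.2 Example 2 (Logistic model)

Let the success probability be $\pi(z)=1/(1+e^{-\alpha z})$ with $\alpha>0$. Then $F=\alpha^2E[\pi(z)\{1-\pi(z)\}]$, and $g$ takes the values $\pm2F/\alpha$. Hence $J=4F^2/\alpha^2$, and for $\mu\le2\theta$,

$$a^*=\frac{(1-\theta)\alpha^2}{2F^2}+\frac{4(\theta+\sqrt\theta)}F .$$

## 5 Conclusion

Under Conditions 1–3, formula (2.2) is the exact first-order sample size for consistent online selection. A summary delays the time at which a pilot estimate becomes available. Before that time, it also loses part of the score of almost every variable, and this loss cannot be repaired later.

The results do not cover correlated designs, Poisson regression, storage of smaller polynomial order than $p$, or batches comparable to the whole sample. The upper bound also uses the common signal magnitude. Thresholds in those settings are left open.

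## Supplementary Material

We write $|\cdot|$ for the Euclidean norm or for cardinality, $H$ for entropy, and $\mathcal I$ for mutual information. Besides the Bernstein and Chernoff inequalities, we use three standard facts; see Bakry, Gentil and Ledoux (2014) for the last two.

- **(F1)** An $n\times k$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt k+r$ with probability at most $e^{-r^2/2}$.
- **(F2)** If $U$ has density proportional to $e^{-x^2/2}$ times a log-concave function, then $Ee^{\lambda(U-EU)}\le e^{\lambda^2/2}$.
- **(F3)** If $(z',z)$ is Gaussian with correlation $\rho$, and $z'\to z\to y$ is a Markov chain, then $\mathcal I(z';y)\le\rho^2\mathcal I(z;y)$.

### S.1 Preliminary Lemmas

Fix any sequence $\beta\in\mathcal B$, and a stretch of $n=(d+o(1))n_*$ observations with $d>0$. Let $X$ be its design matrix, with columns $X_j$. Let $y,g,\xi,\zeta\in\mathbb R^n$ collect the quantities in (2.1), and put $\xi^{(j)}=y-b'(X\beta-\beta_jX_j)$. Let $\Lambda_j(\pm h)$ be the likelihood ratio of the value $\pm h$ against $0$ in coordinate $j$, with the other coordinates held at their true values.

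**Lemma 1.**

*(a) Both $|g|^2/n$ and $g^T\xi/n$ tend to $J$, and $|\xi|^2/n$ tends to $F$, in probability. With probability tending to one, $|X\gamma|\le C\sqrt n|\gamma|$ for all $\gamma$ with at most $2s$ nonzero entries. In particular, $\max_j|\xi^{(j)}-\xi|=o_P(\sqrt n)$.*

*(b) Condition on $y$ and all columns other than $X_j$. If $j\notin S$, then $X_j$ is standard normal. If $j\in S$, its conditional mean $m_j$ satisfies $\max_{j\in S}|m_j-\beta_j\xi|=o_P(h\sqrt n)$, and conditionally $E\exp\{v^T(X_j-m_j)\}\le e^{|v|^2/2}$.*

*(c) Uniformly in $j$, $\log\Lambda_j(\pm h)=\pm hX_j^T\xi^{(j)}-(dF/2)\log p+o_P(\log p)$.*

*(d) Fix $t>0$ and $0<w<u(t)$. All but $o_P(s)$ active variables satisfy $\operatorname{sign}(\beta_j)V_j(t)\ge w$. With probability tending to one, at most $p^{1-w^2+o(1)}$ inactive variables satisfy $|V_j(t)|\ge w$.*

*Proof.* Part (a) follows from the law of large numbers, from (F1) with a union bound over supports, and from $b''\le K$.

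For (b), the entries of $X_j$ are conditionally independent, with densities proportional to $e^{-x^2/2}f(y_i\mid z_i^{(j)}+\beta_jx)$, where $z_i^{(j)}=x_i^T\beta-\beta_jx_{ij}$. Thus (F2) applies. Integration by parts shows that $m_{ij}$ is $\beta_j$ times the conditional mean of $\xi_i$. Therefore $|m_{ij}-\beta_j\xi_i^{(j)}|\le Kh^2(1+|m_{ij}|)$, and (a) gives the claim.

For (c), expand to second order. The cubic remainder is at most $Kh^3n\max_{i,j}|x_{ij}|^3=o_P(1)$. By Bernstein's inequality, $n^{-1}\sum_ib''(z_i^{(j)})x_{ij}^2\to F$ uniformly in $j$.

Part (d) follows from (a), (b) and Markov's inequality. ∎

The next proof uses the information-density method, as in Scarlett and Cevher (2017).

**Lemma 2.** *Let the index set $\mathcal C$ be independent of the stretch. Suppose that $|\mathcal C|\ge2s$, $|S\setminus\mathcal C|=o_P(s)$, and $P(|\mathcal C|\le p^\lambda)\to1$, where $\lambda-\theta<dI$. Let $\hat\beta^{(j)}$ maximize the log-likelihood, up to an error $o(n)$, over the vectors in $\mathcal B$ supported in $\mathcal C\setminus\{j\}$. Then $\max_j|\hat\beta^{(j)}-\beta|\to0$ in probability.*

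*Proof.* Put $\ell(\gamma)=\sum_i\log\{f(y_i\mid x_i^T\gamma)/\bar f(y_i)\}$, so that $\ell(\beta)=nI+o_P(n)$. For each $j$, some admissible $\gamma$ differs from $\beta$ in at most $2|S\setminus\mathcal C|+2$ places. Also,

$$|\ell(\gamma)-\ell(\beta)|\le|\xi|\,|X(\gamma-\beta)|+K|X(\gamma-\beta)|^2 .$$

Lemma 1(a) now gives $\min_j\ell(\hat\beta^{(j)})\ge nI-o_P(n)$.

Group the candidates $\gamma$ by their restriction $\gamma_S$, which takes at most $3^s$ values. Write $\psi=|\gamma_S|^2$, $r=\gamma^T\beta$ and $z_i'=\sum_{j\in S}x_{ij}\gamma_j$. Note that $|r|\le\psi\le1$. Let $f_\psi(y\mid z')=Ef(y\mid z'+\sqrt{1-\psi}\,U)$ with $U\sim N(0,1)$. Given $y$ and the active columns,

$$Ee^{\ell(\gamma)}=\prod_i f_\psi(y_i\mid z_i')/\bar f(y_i).$$

By Condition 1, $y$ is sub-Gaussian and $|\log(f_\psi/\bar f)|\le C(1+y^2+z'^2)$. Since $s=o(n)$, Bernstein's inequality shows that the logarithm of the product is $nG(\psi,r)+o_P(n)$ uniformly over groups, where $G=E\log\{f_\psi(y\mid z')/\bar f(y)\}$.

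The function $G$ is continuous. Gibbs' inequality and (F3) give $G(\psi,r)\le\mathcal I(z';y)\le\psi I$. Direct calculation gives $G(1,r)=I-(1-r)F$.

A group has at most $(2e)^s(|\mathcal C|/s)^{(1-\psi)s}$ members. Apply Markov's inequality to $\sum e^{\ell(\gamma)}$ in each group, with a factor $e^{2s}$ to allow a union bound. Uniformly over candidates,

$$\ell(\gamma)/n\le G(\psi,r)+(1-\psi)(\lambda-\theta)/d+o_P(1).$$

The continuous function on the right is less than $I$ except at $\psi=r=1$. By compactness, $\min_j\beta^T\hat\beta^{(j)}\to1$ in probability. ∎

### S.2 What a Summary Cannot Retain

In Sections S.2–S.4, $\beta$ is uniform on $\mathcal B$. By averaging over the seed, we may assume that the method is deterministic. When necessary, we extend the stream by single observations that the method ignores.

Fix $\delta>0$, and merge consecutive batches into *blocks* $Z_1,Z_2,\dots$ of $n=(\delta+o(1))n_*$ observations. Put $t_l=l\delta$. Let $R_{jl}$ be the sum $g^TX_j$ over block $l$, clipped and rounded as in Section 3. With probability tending to one, this changes every sum by $o(1)$.

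Let the *transcript* $T_l$ consist of the states at the ends of blocks $1,\dots,l$, together with all $R_{j1},\dots,R_{jl}$. Then $T_l$ is a function of $(T_{l-1},Z_l)$. It adds at most

$$m+O(p\log p)\le sp^{\kappa+o(1)} \tag{S.1}$$

bits to $T_{l-1}$.

Call block $l$ *opaque* if the following holds. Let $W$ be any function of $\beta$ and the first $l$ blocks that takes $e^{o(n_*)}$ values. Then every set $A$ of size $s$ computed from $(T_{l-1},Z_l,W)$, possibly with randomization, satisfies $E|A\cap S|=o(s)$.

**Lemma 3.** *Suppose block $l$ is opaque. Let $\mathcal E\subset\mathbb R^n$ be a subspace of dimension at most $s$ determined by $(T_{l-1},Z_l)$, with orthogonal projection $P_{\mathcal E}$. Then the vector $\zeta$ of that block satisfies $E|P_{\mathcal E}\zeta|^2=o(n)$.*

*Proof.* Cut the block into $O(\sqrt{\log p})$ pieces of size at most $s\sqrt{\log p}$. Enlarge $\mathcal E$ to the direct sum of its coordinate projections onto these pieces. The resulting projection $P$ is block diagonal and has rank $O(s\sqrt{\log p})=o(n)$.

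Fix $\varepsilon>0$. Choose a finite-valued function $\tilde\zeta(z,y)$ with $E(\tilde\zeta-\zeta)^2\le\varepsilon^2$. Put $q(y)=E(\tilde\zeta\mid y)$, so that $Eq(y)^2\le\varepsilon^2$. Let $W_i$ list the values of $\tilde\zeta$ that precede index $i$ in its piece. Define

$$\chi_i=E(\tilde\zeta_i\mid T_{l-1},Z_l,W_i),\qquad \Delta_i=\tilde\zeta_i-\chi_i .$$

Given $(T_{l-1},Z_l)$, the $\Delta_i$ within a piece are bounded and orthogonal. Hence $E|P\Delta|^2=E\sum_iP_{ii}\Delta_i^2=o(n)$.

We show that $\max_iE|\chi_i-q(y_i)|\to0$, by the second-moment argument of Diaconis and Freedman (1984). Let $\mathcal F$ consist of $T_{l-1}$, $W_i$ and the block without observation $i$. The row $x_i$ is independent of $(\beta,\mathcal F)$. Draw $\tilde\beta$ independently from the posterior given $\mathcal F$. Opacity, applied to the worst $i$, gives $E|\beta^T\tilde\beta|\to0$.

Put $\varphi_y(z)=\{\tilde\zeta(z,y)-q(y)\}f(y\mid z)$. Under $N(0,1)$, this function has mean zero and finite variance. Bayes' formula gives

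$$E|\chi_i-q(y_i)|=\int E\big|E\{\varphi_y(x_i^T\beta)\mid\mathcal F,x_i\}\big|\,\nu(dy).$$

By the Hermite expansion, the square of the integrand is at most

$$E\{\varphi_y(x_i^T\beta)\varphi_y(x_i^T\tilde\beta)\}\le E\varphi_y(z)^2\cdot E|\beta^T\tilde\beta|\to0 .$$

The integrand is also at most a constant times $\bar f(y)$, so the integral tends to zero. As $\chi_i$ and $q$ are bounded, the convergence also holds in mean square.

Thus $(E|P\zeta|^2)^{1/2}\le(2\varepsilon+o(1))\sqrt n$, and $\varepsilon$ is arbitrary. ∎

The next lemma is the key step. Even with knowledge of $\beta$, one cannot use the transcript to name many columns whose correlations with $\zeta$ are atypical.

**Lemma 4.** *Suppose block $l$ is opaque, and fix $c,\varepsilon,\eta>0$. Let $\mathcal L\subset\{1,\dots,p\}$ be a function of $T_l$ and of a random label with $e^{O(n_*)}$ possible values. Let $v$ be a random unit vector whose distance from $\{\pm\zeta/|\zeta|\}$ is $o_P(1)$. With probability tending to one, either $|\mathcal L|<p^{\kappa+c+\varepsilon}$ or*

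$$|\mathcal L|p^{-c-\eta}\le\#\{j\in\mathcal L:v^TX_j\ge\sqrt{2c\log p}\}\le|\mathcal L|p^{-c+\eta}. \tag{S.2}$$

*Proof.* We may assume $\eta\le\varepsilon$. Call a list *large* if it has at least $p^{\kappa+c+\varepsilon}$ members. Choose $\rho>0$ so small that the normal tail probabilities at the two levels $(\sqrt{2c}\pm8\rho)\sqrt{\log p}$ eventually lie between $p^{-c-\eta/2}$ and $p^{-c+\eta/2}$.

*Step 1: one direction.* Fix a unit vector $e$ and a large list. Count the members with $e^TX_j$ above each of the two levels. Call the pair *irregular* if either count differs from its mean by more than a factor of two. By Chernoff's inequality, this has probability at most $4\exp(-p^{\kappa+\varepsilon/2}/8)$.

By (F1) and a union bound, with probability tending to one every $n$ columns of $X$ form a matrix of norm below $2\sqrt{n\log p}$. Work on this event. For every unit vector $e'$, fewer than $n$ columns then have $|e'^TX_j|>2\sqrt{\log p}$. Since $n=o(p^{\kappa+\varepsilon/2})$, we conclude the following: if a unit vector within $4\rho$ of $e$ violates (S.2) for a large list, then $e$ and that list are irregular.

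*Step 2: many directions.* Fix a $\rho$-net of the unit sphere with at most $(3/\rho)^n$ points. Call a net point *bad* if some unit vector within $\rho$ of it violates (S.2) for a large list given by the actual $T_l$ and some label.

Choose bad points $v_1,v_2,\dots$ for as long as possible, requiring each to have projection of length at most $2\rho$ onto the span of its predecessors. Let $\mathcal E$ be their span. It is determined by $(T_{l-1},Z_l)$.

The Gram–Schmidt vectors satisfy $|e_k-v_k|\le3\rho$. By Step 1, each $e_k$ is irregular with the corresponding list. Now condition on $T_{l-1}$, which is independent of $X$. For fixed choices of $T_l$, of $s$ labels and of $s$ such net points, the vectors $X^Te_1,\dots,X^Te_s$ are independent standard normal. By (S.1), the probability that some choice makes all $s$ pairs irregular is at most

$$\exp\{sp^{\kappa+o(1)}\}\Big[e^{O(n_*)}(3/\rho)^n\cdot4\exp(-p^{\kappa+\varepsilon/2}/8)\Big]^s .$$

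This tends to zero because $\kappa\ge\theta$. Hence $\dim\mathcal E<s$ with probability tending to one. On the complementary event, replace $\mathcal E$ by $\{0\}$.

*Step 3: the true direction.* Suppose that $\mathcal L$ is large and $v$ violates (S.2). Then the net point nearest to $v$ is bad. By maximality, its projection onto $\mathcal E$ is longer than $2\rho$, so $|P_{\mathcal E}v|>\rho$. Since $|\zeta|^2/n\to F-J>0$, Lemma 3 shows that this has probability tending to zero. ∎

### S.3 Blocks before Time $\tau$ Are Opaque

Choose $j^*$ uniformly from $S$. Let $\omega$ be the sign of $\beta_{j^*}$, and let $\beta^-$ be $\beta$ with that entry set to zero. Consider the following statement.

> $(\mathrm P_l)$ For every fixed $\lambda<1-Jt_l/2$, every list of at most $p^\lambda$ indices computed from $(T_l,\beta^-,\omega)$ contains $j^*$ with probability $o(1)$.

Statement $(\mathrm P_0)$ holds because $j^*$ is uniform outside the support of $\beta^-$. The next proof uses the information-balance idea behind all-or-nothing results (Reeves, Xu and Zadik, 2019).

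**Lemma 5.** *If $(\mathrm P_l)$ holds, $k>l$, and $(t_k-t_l)I<1-\theta-Jt_l/2$, then block $k$ is opaque.*

*Proof.* Apply $(\mathrm P_l)$ to the indices whose posterior probability is at least $p^{-\lambda}$. This gives

$$H(j^*\mid T_l,\beta^-,\omega)\ge(1-Jt_l/2-o(1))\log p.$$

Order $S$ at random and use the chain rule to get $H(S\mid T_l)\ge sH(j^*\mid T_l,\beta^-,\omega)-\log s!$. Since $H(\beta)=(1-\theta+o(1))n_*$,

$$\mathcal I(\beta;T_l)\le(Jt_l/2+o(1))n_*. \tag{S.3}$$

Put $\bar t=t_l+(1-\theta-Jt_l/2)/I$, so that $\bar t>t_k$. Fix $t'>\bar t$, and choose $\lambda>1-Jt_l/2$ with $\lambda-\theta<(t'-t_l)I$. By Lemma 1(d), $T_l$ determines a set $\mathcal C$ as in Lemma 2; if $l=0$, take all indices. Hence $\beta$ can be estimated with error $o_P(1)$ from $T_l$ and the raw data between times $t_l$ and $t'$. A ball of radius $o(1)$ contains $e^{o(n_*)}$ points of $\mathcal B$. By Fano's inequality, these data therefore carry information at least $(1-\theta-o(1))n_*$ about $\beta$.

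We now bound this information from above. Let $W$ and $A$ be as in the definition of opacity, and put $\psi=|A\cap S|/s$. Reveal the following in order.

1. The transcript $T_l$, whose contribution is bounded by (S.3).
2. The observations between times $t_l$ and $t_k$. Each contributes at most $I$.
3. The variables $W$, $A$ and $\beta_A$, which contribute $o(n_*)$ in total.
4. The observations between times $t_k$ and $t'$.

In the last stage, $z'=\sum_{j\in A}x_{ij}\beta_j$ is known and has variance $\psi$. Each observation therefore contributes at most $I-E\,\mathcal I(z';y)$. Since $E(z'/\sqrt\psi\mid y)=\sqrt\psi\,g(y)$, the inequality in Remark 1 gives $\mathcal I(z';y)\ge\psi J/2$.

Comparing the two bounds yields

$$(t'-t_k)J\,E\psi/2\le(t'-\bar t)I+o(1).$$

Let $t'$ decrease to $\bar t$ to obtain $E\psi\to0$. ∎

From now on, put $c=\delta(F-J)/2$. In each block, $h|\zeta|=(1+o_P(1))\sqrt{2c\log p}$.

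**Lemma 6.** *If $(\mathrm P_{l-1})$ holds, block $l$ is opaque, and $\kappa+c<1-Jt_l/2$, then $(\mathrm P_l)$ holds.*

*Proof.* Let $\mathcal L$ be a list as in $(\mathrm P_l)$. By enlarging it, we may assume that $|\mathcal L|=\lfloor p^\lambda\rfloor$ with $\kappa+c<\lambda<1-Jt_l/2$. Since $\delta F/2-c=\delta J/2$, we can choose $c'\in(0,c)$ and $\varepsilon>0$ with

$$\lambda-c'+\delta F/2+3\varepsilon<1-Jt_{l-1}/2. \tag{S.4}$$

Let $v$ be the unit vector in the direction $\omega(\xi^{(j^*)}-g)$. It is computed from $(Z_l,\beta^-,\omega)$, and it differs from $\omega\zeta/|\zeta|$ by $o_P(1)$. Lemma 1(a)–(c) gives

$$v^TX_{j^*}=(1+o_P(1))\sqrt{2c\log p},\qquad \log\Lambda_{j^*}(\omega h)=(\delta F/2+o_P(1))\log p. \tag{S.5}$$

Define $\mathcal L_1=\{j\in\mathcal L:v^TX_j\ge\sqrt{2c'\log p}\}$, and replace it by the empty set if it has more than $p^{\lambda-c'+\varepsilon}$ members. Lemma 4 and (S.5) give $P(j^*\in\mathcal L)\le P(j^*\in\mathcal L_1)+o(1)$.

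Hold $(T_{l-1},\beta^-,\omega)$ fixed. Let $\pi_j$ be the probability that $j\in\mathcal L_1$ when the block is drawn from the model with coefficient $\beta^-$. Put $\mathcal L_0=\{j:\pi_j\ge p^{-\delta F/2-2\varepsilon}\}$. We have $\sum_j\pi_j\le p^{\lambda-c'+\varepsilon}$. Thus (S.4) and $(\mathrm P_{l-1})$ imply $P(j^*\in\mathcal L_0)\to0$.

The true law of the block has density $\Lambda_{j^*}(\omega h)$ with respect to its law under $\beta^-$. Therefore

$$P(j^*\in\mathcal L_1)\le P(j^*\in\mathcal L_0)+P\{\Lambda_{j^*}(\omega h)>p^{\delta F/2+\varepsilon}\}+p^{-\varepsilon}\to0 .$$

This proves $(\mathrm P_l)$. ∎

**Lemma 7.** *Fix $t<\tau$. For all sufficiently small $\delta$, every block with $t_l\le t$ is opaque.*

*Proof.* The function $r\mapsto r+(1-\theta-Jr/2)/I$ equals $\tau$ at $r=\tau_0$. Choose $r\in(0,\tau_0)$ at which it exceeds $t$, and put $l_0=\lfloor r/\delta\rfloor$. For small $\delta$, it also exceeds $t$ at $t_{l_0}$, and $\delta(I+F)<1-\kappa-Jr/2$.

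Starting from $(\mathrm P_0)$, apply Lemmas 5 and 6 alternately. This shows that blocks $1,\dots,l_0$ are opaque and that $(\mathrm P_{l_0})$ holds. Lemma 5 with $l=l_0$ covers the remaining blocks. ∎

### S.4 Proof of Theorem 1

If $a<\tau$, Lemma 7 provides an opaque block $l$ with $t_l>a$. The output is a function of $(T_{l-1},Z_l)$, so $P(\hat S=S)\to0$.

Otherwise, $a<\Phi(t,w)$ for some $(t,w)\in\mathcal R$. In the coordinates $(u(t),w)$, the region $\mathcal R$ is convex with nonempty interior. We may therefore take $(t,w)$ to be an interior point. Write $u=u(t)$ and $\bar u=\sqrt{F(a-t)/2}$. By supplying extra observations, we may move $a$ so close to $\Phi(t,w)$ that

$$(u-w)^2+(\bar u-\sqrt{1-w^2})^2<\theta. \tag{S.6}$$

Choose $\delta=t/Q$, with $Q$ a large integer, so that Lemma 7 applies and $\kappa+c+\varepsilon<1-w^2$ for some $\varepsilon>0$. The output is a function of $T_Q$ and the raw observations after block $Q$. We show that, given these data, adding some inactive variable to the true model greatly increases the likelihood.

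*Step 1: likelihood ratios of the transcript.* For $j\notin S$, let $\beta^{+j}$ be $\beta$ with its $j$th entry set to $h$. Let $\Lambda_{jl}$ be $\Lambda_j(h)$ for block $l$, and put $\bar\Lambda_{jl}=E(\Lambda_{jl}\mid T_l,\beta)$. The blocks are independent given the coefficient vector. Hence the likelihood ratio of $T_Q$ for $\beta^{+j}$ against $\beta$ is $\prod_{l\le Q}\bar\Lambda_{jl}$.

Fix $\eta>0$, and define

$$\mathcal L_l=\{j\notin S:\bar\Lambda_{jl}<e^{hR_{jl}}p^{-\delta J/2-\eta}\}.$$

This list is a function of $(T_l,\beta)$. We claim that $|\mathcal L_l|<p^{\kappa+c+\varepsilon}$ with probability tending to one.

Conditional Markov's inequality gives, with probability tending to one,

$$\sum_{j\in\mathcal L_l}\Lambda_{jl}e^{-hR_{jl}}\le|\mathcal L_l|p^{-\delta J/2-\eta/2}. \tag{S.7}$$

Suppose instead that the list is large. By Lemma 4, at least $|\mathcal L_l|p^{-c-\eta/4}$ of its members have $\zeta^TX_j\ge|\zeta|\sqrt{2c\log p}$. By (2.1) and Lemma 1(c), each of these contributes at least $p^{2c-\delta F/2-o_P(1)}$ to the sum. The sum is then at least $|\mathcal L_l|p^{-\delta J/2-\eta/4-o_P(1)}$, contrary to (S.7). This proves the claim.

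*Step 2: many inactive variables remain plausible.* Given $\beta$ and the responses, the inactive columns are independent standard normal. So $p^{1-w^2+o_P(1)}$ of them satisfy

$$g^TX_j\ge|g|\,w\sqrt{2(\log p)/Q}$$

in every one of the $Q$ blocks. Removing $\mathcal L_1,\dots,\mathcal L_Q$ leaves a set $\mathcal P$ that still has size $p^{1-w^2+o_P(1)}$. Uniformly over $j\in\mathcal P$,

$$\sum_{l\le Q}\log\bar\Lambda_{jl}\ge\{2uw-u^2-Q\eta-o_P(1)\}\log p .$$

*Step 3: the remaining observations.* Condition on the past, on $\beta$, and on the remaining responses and active columns. For the observations after block $Q$, the variables $h\xi^TX_j$, $j\in\mathcal P$, are independent centred normals with variance $(2\bar u^2+o_P(1))\log p$. By Lemma 1(c), the largest log-likelihood ratio in $\mathcal P$ for these observations is

$$\{2\bar u\sqrt{1-w^2}-\bar u^2+o_P(1)\}\log p .$$

Add this to the bound in Step 2. Some $j\notin S$ has overall log-likelihood ratio at least

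$$\{1-(u-w)^2-(\bar u-\sqrt{1-w^2})^2-Q\eta-o_P(1)\}\log p .$$

By (S.6), we can choose $\eta$ and $\eta'>0$ so that this ratio exceeds $\Gamma=p^{1-\theta+\eta'}$ with probability tending to one.

*Step 4: change of measure.* It follows that

$$P(\hat S=S)\le o(1)+\frac1{\Gamma|\mathcal B|}\sum_{\beta\in\mathcal B}\ \sum_{j\notin\operatorname{supp}\beta}P_{\beta^{+j}}(\hat S=\operatorname{supp}\beta).$$

Group the terms by the vector $\beta^{+j}$. Within a group the events are disjoint, so each group contributes at most one. There are at most $2^{s+1}\binom p{s+1}\le(2p/s)|\mathcal B|$ groups. Hence $P(\hat S=S)\le o(1)+2p/(s\Gamma)\to0$. ∎

### S.5 Proof of Theorem 2

Fix any sequence $\beta\in\mathcal B$. We have $1-\kappa<w_\delta^2<u(r_0)^2$. By Lemma 1(b) and (d), only $o_P(p^\kappa)$ inactive variables cross $w_\delta$ at any grid time. Also, all but $o_P(s)$ active variables cross it at $r_0$, with the correct sign. In particular, the algorithm aborts with probability tending to zero.

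The running sums and recorded statistics need $O(p\log p)$ bits. If $\kappa>\theta$, the stored data and the pilots need a further $O(p^\kappa n_*\log p)=O(p^\mu\log^2p)$ bits.

We have $\max_j|\hat\beta^{(j)}-\beta|=o_P(1)$. This follows from the counts above if $\kappa=\theta$. If $\kappa>\theta$, it follows from Lemma 2, because $L\delta I>\kappa-\theta$. In both cases, $\hat\beta^{(j)}$ is a function of the responses and the columns other than $j$. Rounding preserves this property. With probability tending to one, it changes all statistics and log-likelihoods by $o(1)$.

For $0\le l\le L$, put

$$U_{jl}=\big(V_j(r_{l-1}),\,Y_j(r_l)\big),\qquad q_l=\big(u(r_{l-1}),\,\sqrt{F(a-r_l)/2}\big).$$

Condition on the responses and the columns other than $j$. The two components of $U_{jl}$ are then linear in disjoint parts of column $j$. By Lemma 1(a), the pilot residuals differ from $\xi$ by $o_P(\sqrt{n_*})$, uniformly in $j$. Thus Lemma 1(b) shows that $U_{jl}$ has conditional mean $\operatorname{sign}(\beta_j)q_l+o(1)$ and is conditionally sub-Gaussian with variance proxy $(1+o(1))/(2\log p)$. This holds on an event determined by the conditioning variables, and the intersection of these events over $j$ has probability tending to one.

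A finite net of directions bounds the conditional probability of a squared deviation above $r$ by $p^{-r+o(1)}$. A union bound now gives, with probability tending to one and for every $l$,

$$|U_{jl}|^2\le1+\delta\quad(j\notin S),\qquad |\operatorname{sign}(\beta_j)U_{jl}-q_l|^2\le\theta+\delta\quad(j\in S).$$

On this event, no inactive variable is selected.

Suppose that an active $j$ is missed, and write $l=l(j)$. Then the disc about $0$ of squared radius $1+\delta$ meets the disc about $q_l$ of squared radius $\theta+\delta$. They have a common point whose first coordinate lies in $[0,w_\delta]$, for the following reasons.

- If $l\ge1$, then $|V_j(r_{l-1})|<w_\delta$. A negative first coordinate can be replaced by zero without leaving either disc.
- If $l=0$, take a common point on the segment joining the centres. Its first coordinate is at most $u(\tau_0)=\sqrt{1-\kappa}$.

If such a point existed for arbitrarily small $\delta$, compactness would give $(t,w)\in\mathcal R$ with

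$$\sqrt{F(a-t)/2}\le\sqrt{1-w^2}+\sqrt{\theta-\{u(t)-w\}^2}.$$

This means $a\le\Phi(t,w)\le a^*$, a contradiction. Hence no active variable is missed when $\delta$ is small enough. ∎

### S.6 Proof of Theorem 3

Suppose the total data are available and $a>a_{\rm tot}$. Lemma 2 applies to the whole sample, with $\mathcal C=\{1,\dots,p\}$. Select $j$ when $Y_j(0)^2>1+\delta$. Since $\sqrt{Fa/2}>1+\sqrt\theta$, the tail bounds in Section S.5 prove consistency for small $\delta$.

Next, apply the triangle inequality to the vectors $(w,\sqrt{1-w^2})$ and $(u-w,\sqrt{\theta-(u-w)^2})$, where $u=u(t)$. It gives

$$\Phi(t,w)\le(1-J/F)t+2(1+\sqrt\theta)^2/F,$$

with equality at $w=u(t)/(1+\sqrt\theta)$. The right side increases with $t$.

The point of equality belongs to $\mathcal R$ when $t=\tau_0$, so $a^*>2(1+\sqrt\theta)^2/F$. Also, $J<2I$ gives $a^*\ge\tau>(1-\theta)/I$. This proves (a).

Under the assumption in (b), the point of equality belongs to $\mathcal R$ when $t=\tau$, and its value is at least $\tau$. If $\mu\le2\theta$, then $J\tau=2(1-\kappa)$, so the assumption holds. This proves (b).

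For (c), take $t=(1-\theta)/I$ and $w=0$. ∎
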